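# Overfitting and Generalization of Optimal Convex Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leong, O'Reilly, Soh, and Chandrasekaran call a regularizer optimal for a data source if its unit ball minimizes the expected gauge among bodies of unit volume. We ask what this criterion produces when it is applied, over all norms on $\mathbb R^d$, to a sample whose size $m$ is far too small for uniform convergence. For every even log-concave source the learned norm overfits severely: its training loss is of order $\sqrt{\log(m/d)/d}$ times the optimal population loss. Nevertheless, its population loss is within an absolute constant of optimal for every $m\ge Cd$. We also identify what is learned. For sample sizes from slightly superlinear up to $\exp(d^{c})$, the learned norm agrees asymptotically on fresh data with the Tikhonov regularizer given by the covariance of the source. Its loss therefore exceeds the optimum by the factor $(1+o(1))e^{D/d}$, where $D$ is the relative entropy of the source with respect to the Gaussian of the same covariance.

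## 1 Introduction

A regularizer learned from examples is useful only if it also assigns small values to examples that were not seen. The usual safeguard is to search over a family with few parameters, such as ellipsoids or linear images of the $\ell_1$ ball. This requires deciding in advance what kind of structure the data has.

The framework of Leong, O'Reilly, Soh, and Chandrasekaran [21] avoids this decision, since it allows a search over all convex bodies. They prove that well-conditioned empirical minimizers are consistent when the dimension is fixed. However, the metric entropy of convex bodies is exponential in the dimension [7], so realistic samples are much too small for the training loss to approximate the population loss. This leads to two questions. Does the convex regularizer that is optimal for such a sample generalize at all? If so, which features of the source does it learn?

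### 1.1 The Empirical Optimal Convex Regularizer

For a star body $K\subset\mathbb R^d$ with gauge $\|\cdot\|_K$ and a measure $P$, put $F(K;P)=\int\|x\|_K\,\mathrm dP(x)$. Throughout, $d\ge2$ and the source $P$ has an even log-concave density $p$. By [21, Theorem 3], the minimizer $K_*$ of $F(\cdot;P)$ over unit-volume star bodies has radial function proportional to
$$u\mapsto\Big(\int_0^\infty r^dp(ru)\,\mathrm dr\Big)^{1/(d+1)}.$$
This body is symmetric, and it is convex by a theorem of Ball [2]. Thus nothing is lost at the population level by searching over norms.

Let $P_m$ be the empirical measure of independent samples $x_1,\dots,x_m$ from $P$. We study
$$\hat K_m=\operatorname{argmin}\{F(K;P_m): K=-K\text{ is a convex body},\ \operatorname{vol}(K)=1\}.$$
For $m\ge d$ this body almost surely exists and is unique. We impose no constraint on its conditioning or complexity. We compare it with $K_*$ and with the unit-volume dilate $\mathcal E$ of the ellipsoid $\Sigma^{1/2}B^d$, where $\Sigma$ is the covariance of $P$. The square of $\|\cdot\|_{\mathcal E}$ is the classical Tikhonov penalty. We write
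$$\ell=\log(m/d).$$

### 1.2 Our Contributions

In Section 3 we show that $F(\hat K_m;P)\le CF(K_*;P)$ for all $m\ge Cd$. The sample size is optimal up to the constant, since no minimizer exists for $m<d$. The main step is that no norm can have population loss larger than $C\max\{1,\sqrt{d/\ell}\}$ times its training loss. The empirical minimizer gains exactly this order on the training set, and the two effects cancel.

In Section 4 we find the leading constants in both effects, and these cancel as well. Hence $\hat K_m$ is asymptotically at least as good as $\mathcal E$. For Gaussian sources it is asymptotically optimal, although its ratio of training loss to population loss tends to zero.

In Section 5 we prove the converse: on fresh data, $\|\cdot\|_{\hat K_m}$ is asymptotically equal to $\|\cdot\|_{\mathcal E}$. The learned regularizer does not distinguish the source from Gaussian noise with the same covariance. This gives an exact asymptotic formula for the cost of overfitting.

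### 1.3 Related Work

#### 1.3.1 Optimal Convex Regularizers

Leong, O'Reilly, and Soh [20] study convexity constraints and distributional robustness in this framework. Metya, Leong, and Soh [23] prove existence, uniqueness, and optimality conditions for the convex problem, and Lemma 1 below is a version of these facts. The estimator $\hat K_m$ is a homogeneous analogue of the log-concave maximum likelihood estimator, whose Hellinger risk suffers from the curse of dimensionality [17]. Our loss is weaker: a factor $A$ in $F$ corresponds to $\log A$ nats of cross-entropy per coordinate. We know of no earlier analysis of $\hat K_m$ in growing dimension.

#### 1.3.2 Random Polytopes

Dafnis, Giannopoulos, and Tsolomitis [8] describe the symmetric convex hull of a log-concave sample up to constants. Together with the inequality of Latała and Nayar [19], their work controls the loss of that particular polytope up to constants. The vertices of $\hat K_m$, however, are sample points rescaled by weights that depend on the whole sample. We handle these weights by a bound that is uniform over all norms, and we also obtain exact constants. Lemma 3 is a classical volume estimate (see [3, 11]) with its constant tracked. Lemma 4 follows the idea of second-order concentration [5] and is related to the central limit theorem for inner products in [12].

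#### 1.3.3 Benign Overfitting

Interpolating estimators can be asymptotically optimal [4] or lose a bounded amount. These behaviors are called benign and tempered in [22]. Explaining them by a uniform bound that is tight at the estimator is an idea from [15], and connections with the local theory of Banach spaces are developed in [18]. Those works concern supervised learning. We also use the small-ball method [16] and a leave-one-out argument in the spirit of [9].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\kappa_d=\operatorname{vol}(B^d)$, and $Qg=\int g\,\mathrm dQ$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Log-Concave Measures

Log-concavity is preserved by linear maps and by conditioning on convex sets. We use the following results for a log-concave vector $Z$ in $\mathbb R^d$.

**Moments** (Borell; see [6, Theorem 2.4.6]). For a seminorm $g$ and $q\ge r\ge1$,
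$$\|g(Z)\|_{L^q}\le C(q/r)\|g(Z)\|_{L^r}.\tag{1}$$

**Concentration** ([13] for $k=2$; see [24] for the passage to larger $k$). For locally Lipschitz $\varphi$ and $k\ge2$,
$$\|\varphi(Z)-\mathbb E\varphi(Z)\|_{L^k}\le Ck\sqrt{\|\operatorname{Cov}Z\|_{\rm op}\log d}\ \big\||\nabla\varphi(Z)|\big\|_{L^k}.\tag{2}$$

**Slicing** ([14], with the reduction from [2]). If $Z$ has an even density $p_Z$, then
$$\|p_Z\|_\infty^{1/d}\det(\operatorname{Cov}Z)^{1/(2d)}\le C.\tag{3}$$

**Weak and strong moments** [19]. For nonempty $T\subset\mathbb R^d$ and $q\ge2$,
$$\Big\|\sup_{y\in T}|\langle y,Z\rangle|\Big\|_{L^q}\le2\sqrt e\,\sqrt{\frac{d+q}{q}}\ \sup_{y\in T}\|\langle y,Z\rangle\|_{L^q}.\tag{4}$$

We record two consequences. If $\xi$ is real and log-concave, $U$ is any random variable, and $r\ge1$, then Hölder's inequality and (1) give
$$\mathbb E|\xi|^r|U|\le\|\xi\|_{L^r}^{r-1}\|\xi\|_{L^{2r}}\|U\|_{L^{2r}}\le C\|U\|_{L^{2r}}\,\mathbb E|\xi|^r.\tag{5}$$
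If $Z$ is isotropic (centered, with identity covariance) and $B$ is symmetric, then (1) and (2) give
$$\|\langle BZ,Z\rangle-\operatorname{tr}B\|_{L^k}\le Ck^2\sqrt{\log d}\,\|B\|_{\rm HS}.\tag{6}$$

### 2.2 Empirical Minimizers

For a norm $g$, let $p_g$ be the probability density proportional to $e^{-g}$, and set $\Phi(g;Q)=Qg+\log\int e^{-g}$.

**Lemma 1.** *Let $Q$ be a finite measure whose support consists of finitely many nonzero points spanning $\mathbb R^d$. Then $\Phi(\cdot;Q)$ has a unique minimizer $f$ among norms. Its unit ball is $\operatorname{conv}\{\pm x/f(x):x\in\operatorname{supp}Q\}$, and is a dilate of the unique minimizer of $F(\cdot;Q)$ among symmetric convex bodies of unit volume. Moreover $Qf=d$, and every norm $g$ satisfies*
$$\int g\,p_f\le Qg,\qquad D_{\rm KL}(p_f\,\|\,p_g)\le\Phi(g;Q)-\Phi(f;Q).\tag{7}$$

*Proof.* We have $\int e^{-g}=d!\operatorname{vol}\{g\le1\}$. Optimizing over multiples of $g$ gives $Qg=d$ and reduces $\Phi$ to an increasing function of the unit-volume loss. The seminorms with $Qg=d$ form a compact set. On this set $\int e^{-g}$ is lower semicontinuous, and it is finite only at norms. Hence a minimizer exists. It is unique because $\Phi$ is strictly convex, by Hölder's inequality.

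The stated convex hull lies in $\{f\le1\}$, and its gauge agrees with $f$ on $\operatorname{supp}Q$. By optimality the two bodies coincide. Differentiating $\Phi(f+sg;Q)$ at $s=0^+$ gives the first inequality in (7). The second follows from it and from $\int fp_f=d=Qf$. ∎

### 2.3 Notation and Conventions

An invertible linear map $T$ of the data multiplies all the losses in our theorems by $|\det T|^{1/d}$. In the proofs and auxiliary results we therefore **assume that $P$ is isotropic**. Then $\|x\|_{\mathcal E}=\kappa_d^{1/d}|x|$, and $\kappa_d^{1/d}\sqrt d\to\sqrt{2\pi e}$.

Sections 4 and 5 concern sequences of sources and sample sizes with
$$d\to\infty,\qquad m/d\to\infty,\qquad\log m\le d^{c_0}.\tag{A}$$
The notation $\tilde O(b)$ denotes a quantity bounded in absolute value by $C(\log m)^Cb$. The absolute constant $c_0>0$ is chosen so that each $\tilde O(d^{-1/2})$ below is $O(d^{-1/4})$. "With high probability" means with probability tending to one. All $o(1)$ terms are bounded by deterministic null sequences, uniformly in the sample index $i$.

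## 3 Generalization from Linearly Many Samples

In this section we determine the training and population losses of $\hat K_m$ up to constants. Put $\sigma_m=\min\{1,\sqrt{\ell/d}\}$.

**Theorem 1.** *Let $P$ be even and log-concave, and let $m\ge Cd$. With probability at least $1-2e^{-cm}$,*
$$F(\hat K_m;P)\le CF(K_*;P)\qquad\text{and}\qquad c\sigma_m\le\frac{F(\hat K_m;P_m)}{F(K_*;P)}\le C\sigma_m.$$

Section 3.1 bounds the population loss of an arbitrary norm by its training loss. Section 3.2 bounds the smallest training loss. We combine the two in Section 3.3.

### 3.1 A One-Sided Uniform Bound

A norm cannot in general be approximated using few linear functionals. A definite fraction of its mean can nevertheless be certified by few of them. A *slab* is a set $\{x:|\langle y,x\rangle|\le t\}$.

**Lemma 2.** *For every sufficiently small absolute constant $\alpha>0$ the following holds. For every norm $g$ and every $2\le q\le d$, there is an intersection $D$ of at most $e^{Cq}$ slabs such that $P(D)<1-\alpha$ and $g>c\sqrt{q/d}\,Pg$ outside $D$.*

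*Proof.* Let $t=c\sqrt{q/d}\,Pg$, and start from $D=\mathbb R^d$. Suppose that $P(D)\ge1-\alpha$, and let $Z$ have law $P(\cdot\mid D)$. Since $D$ is convex, $Z$ is log-concave. By Cauchy–Schwarz and (1),
$$\mathbb Eg(Z)\ge Pg-\sqrt\alpha\,(Pg^2)^{1/2}\ge Pg/2.$$
Apply (4) to the dual unit ball of $g$. If $c$ is small, we obtain $y$ with $|\langle y,\cdot\rangle|\le g$ and $\|\langle y,Z\rangle\|_{L^q}\ge2t$. The Paley–Zygmund inequality and (1) give
$$\mathbb P(|\langle y,Z\rangle|>t)\ge(1-2^{-q})^2\left(\frac{\|\langle y,Z\rangle\|_{L^q}}{\|\langle y,Z\rangle\|_{L^{2q}}}\right)^{2q}\ge e^{-Cq}.$$
Intersect $D$ with $\{|\langle y,x\rangle|\le t\}$. This removes only points where $g>t$, and it lowers $P(D)$ by at least $(1-\alpha)e^{-Cq}$. After at most $e^{Cq}+1$ steps we have $P(D)<1-\alpha$. ∎

**Proposition 1.** *If $m\ge Cd$, then with probability at least $1-e^{-cm}$ every norm $g$ satisfies*
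$$\sigma_m\,Pg\le CP_mg\qquad\text{and}\qquad\operatorname{Lip}(g)\le CP_mg.\tag{8}$$

*Proof.* Intersections of $J$ slabs have VC dimension at most $CdJ\log(2J)$. The sets in Lemma 2 therefore lie in a class of VC dimension at most $de^{C_1q}$, where $C_1\ge1$ is absolute. Choose $q=\max\{2,\min\{\ell,d\}/(2C_1)\}$. Then
$$de^{C_1q}/m\le\max\{e^{2C_1}d/m,\sqrt{d/m}\}.$$
By the VC bound for empirical processes [25, Section 8.3] and the bounded differences inequality, $|P_m(D)-P(D)|\le\alpha/2$ throughout the class, with probability at least $1-e^{-cm}$. Lemma 2 now gives $P_mg\ge(\alpha/2)c\sqrt{q/d}\,Pg$, which is the first claim.

For the second, Paley–Zygmund gives $P(|\langle u,x\rangle|>1/2)\ge\alpha$ for all unit $u$, if $\alpha$ is small. On the same event, $P_m|\langle u,\cdot\rangle|\ge\alpha/4$. Finally, $g\ge\operatorname{Lip}(g)|\langle u,\cdot\rangle|$ for some unit $u$. ∎

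### 3.2 The Training Loss

**Lemma 3.** *For any $m$ nonzero points spanning $\mathbb R^d$ and any $0<\eta\le1/32$,*
$$F(\hat K_m;P_m)\le\left(\frac{2\ell+2\log(1/\eta)}{(1-\sqrt{8\eta})\,d}\right)^{1/2}\kappa_d^{1/d}\,P_m|\cdot|.$$

*Proof.* Let $H_0=\operatorname{conv}\{\pm x_i/|x_i|\}$. Comparison with its unit-volume dilate gives $F(\hat K_m;P_m)\le\operatorname{vol}(H_0)^{1/d}P_m|\cdot|$.

Put $s^2=2\ell+2\log(1/\eta)$, and let $G$ be standard Gaussian. The dilated polar $sH_0^\circ$ is an intersection of $m$ slabs. By Šidák's inequality, its Gaussian measure is at least the product of theirs:
$$\mathbb P(G\in sH_0^\circ)\ge(1-e^{-s^2/2})^m\ge e^{-2\eta d}.$$
Define $u$ by $\operatorname{vol}(sH_0^\circ)=\kappa_d(ud)^{d/2}$. Centered balls maximize Gaussian measure for a given volume. So if $u<1$, then
$$e^{-2\eta d}\le\mathbb P(|G|^2\le ud)\le e^{-d(1-u)^2/4}.$$
Thus $u\ge1-\sqrt{8\eta}$. The Blaschke–Santaló inequality $\operatorname{vol}(H_0)\operatorname{vol}(H_0^\circ)\le\kappa_d^2$ yields $\operatorname{vol}(H_0)^{1/d}\le\kappa_d^{1/d}s/\sqrt{ud}$. ∎

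### 3.3 Proof of Theorem 1

For a star body $K$ of unit volume, (3) gives $P(\|x\|_K\le t)\le(Ct)^d$. Hence $F(K_*;P)\ge c$.

By (1) and Bernstein's inequality, $P_m|\cdot|\le2\sqrt d$ with probability at least $1-e^{-cm}$. Lemma 3 with $\eta=1/32$, together with comparison to $\mathcal E$, then gives $F(\hat K_m;P_m)\le C\sigma_m$. By Proposition 1,
$$c\le F(K_*;P)\le F(\hat K_m;P)\le C\sigma_m^{-1}F(\hat K_m;P_m)\le C.\tag{9}$$
Both assertions follow. ∎

**Remark on uniform convergence.** Theorem 1 shows that training and population losses cannot be uniformly comparable until $m=e^{\Omega(d)}$. This persists for well-conditioned bodies, since (8) and (9) give $\hat K_m\supseteq c\sigma_m^{-1}B^d$. In particular, the bound for convex bodies in [21, Section 6.2] cannot hold with a dimension-free implied constant. For $P$ uniform on $B^d$ and $m=d^3$, its left side at $\hat K_m$ has order $d^{-1/2}$, while its right side is $\tilde O(d^{-1})$.

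## 4 Sharp Asymptotics

We now remove the constant lost in (9), relative to the Tikhonov regularizer. We allow the test source $Q$ to differ from $P$, provided that it does not depend on the sample.

**Theorem 2.** *Assume (A). Let $P$ and $Q$ be even and log-concave with the same covariance. With high probability,*
$$F(\hat K_m;P_m)=(1+o(1))\sqrt{\frac{2\ell}{d}}\,F(\mathcal E;P),\qquad F(\hat K_m;Q)\le(1+o(1))F(\mathcal E;P).$$
*In particular, if $P$ is Gaussian, then $F(\hat K_m;P)/F(K_*;P)\to1$ in probability.*

The idea is to reconstruct a fresh point from the sample points that correlate most strongly with it, in a way that uses no sample point too heavily. Section 4.1 analyzes these correlations, and Section 4.2 gives the reconstruction.

### 4.1 Inner Products of Log-Concave Vectors

For even $q$ let $\gamma_q=(q-1)!!$ be the Gaussian moment. For even $q\ge2$ and even $k\ge0$,
$$(q/e)^{q/2}\le\gamma_q\le\sqrt2\,(q/e)^{q/2},\qquad q^{k/2}\le\gamma_{q+k}/\gamma_q\le(q+k)^{k/2}.\tag{10}$$

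**Lemma 4.** *Assume (A). Let $X$ and $\theta$ be even log-concave vectors in $\mathbb R^d$. Suppose that $X$ is isotropic, $\mathbb E|\theta|^2=1$, and $\|\operatorname{Cov}\theta\|_{\rm op}\le(\log m)^2/d$. Define*
$$M_q(u)=\mathbb E\langle u,X\rangle^q,\qquad V_q(u)=\mathbb E\big[\langle u,X\rangle^{q-1}X\big].$$
*For even $2\le q\le4\ell$ and $2\le k\le4\log m$,*
$$\|M_q(\theta)/\gamma_q-1\|_{L^k}=\tilde O(d^{-1/2}),\qquad\mathbb E|V_q(\theta)/\gamma_q-\theta|=\tilde O(d^{-1/2}).$$
*In particular, with probability at least $1-m^{-3}$, $M_q(\theta)=(1+o(1))\gamma_q$ for all these $q$.*

*Proof.* Write $\bar M_q=\mathbb EM_q(\theta)$. The norm $h=M_q^{1/q}$ satisfies $|u|\le h(u)\le Cq|u|$, so $\mathbb Eh(\theta)\ge c$. By (2), the variable $\zeta=h(\theta)/\mathbb Eh(\theta)-1$ satisfies $\|\zeta\|_{L^j}\le j\,\tilde O(d^{-1/2})$ for all $j\ge2$. Therefore
$$\|(1+\zeta)^q-1\|_{L^k}\le q\|\zeta\|_{L^{2k}}(1+\|\zeta\|_{L^{2kq}})^q=\tilde O(d^{-1/2}),$$
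which implies
$$\|M_q(\theta)/\bar M_q-1\|_{L^k}=\tilde O(d^{-1/2}).\tag{11}$$

We have $\bar M_2=1$ and $V_2(u)=u$, so let $q\ge4$. For symmetric $B$ with $\|B\|_{\rm HS}=1$, (5) and (6) show that the Jacobian $DV_q$ satisfies
$$\Big\langle\frac{DV_q(u)}{q-1}-M_{q-2}(u)I,\ B\Big\rangle=\mathbb E\big[\langle u,X\rangle^{q-2}(\langle BX,X\rangle-\operatorname{tr}B)\big]=\tilde O(M_{q-2}(u)).$$
Combining this with (11) and $\|I\|_{\rm HS}=\sqrt d$, we get
$$\mathbb E\|DV_q(\theta)-(q-1)\bar M_{q-2}I\|_{\rm HS}^2=\tilde O(\bar M_{q-2}^2).$$
The map $u\mapsto V_q(u)-(q-1)\bar M_{q-2}u$ is odd, so it has mean zero at $\theta$. Applying (2) with exponent $2$ to each coordinate gives
$$\mathbb E|V_q(\theta)-(q-1)\bar M_{q-2}\theta|^2=\tilde O(\bar M_{q-2}^2/d).\tag{12}$$
Since $\langle V_q(u),u\rangle=M_q(u)$, Cauchy–Schwarz yields $\bar M_q=(1+\tilde O(d^{-1/2}))(q-1)\bar M_{q-2}$. Multiplying at most $2\ell$ such relations gives $\bar M_q=(1+\tilde O(d^{-1/2}))\gamma_q$. Now (11) and (12) prove the two estimates. The last assertion follows from Markov's inequality with $k=4\log m$ and a union bound over $q$. ∎

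### 4.2 The Sharp Uniform Bound

**Proposition 2.** *Under the assumptions of Theorem 2, with high probability every norm $g$ satisfies*
$$Qg\le(1+o(1))\sqrt{d/(2\ell)}\;P_mg.$$

*Proof.* Fix $0<\eta<1/10$. Let $q$ be the largest even integer at most $2(1-3\eta)\ell$, and set
$$s=(1+\eta)\sqrt q,\qquad\phi(w)=\gamma_q^{-1}w^{q-1}\mathbf 1_{\{|w|\le s\}}.$$
Let $X\sim P$ and $X'\sim Q$ be independent of each other and of the sample. Put $\theta=X'/\sqrt d$ and $W=\langle\theta,X\rangle$. The reconstruction error is
$$R=\theta-\frac1m\sum_{i=1}^m\phi(\langle\theta,x_i\rangle)x_i.$$
We split it into three terms.

The first is $\theta-V_q(\theta)/\gamma_q$. Its expected length is $\tilde O(d^{-1/2})$ by Lemma 4.

The second is the truncation error $\gamma_q^{-1}\mathbb E_X[W^{q-1}\mathbf 1_{\{|W|>s\}}X]$. Let $k$ be the largest even integer at most $\eta q$. By (5), the inner product of this term with any unit vector $u$ is at most
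$$\gamma_q^{-1}s^{-k}\,\mathbb E_XW^{q+k}|\langle u,X\rangle|\le Cq\,\gamma_q^{-1}s^{-k}M_{q+k}(\theta).$$
By Lemma 4 and (10), its expected length is at most $Cq(1+\eta)^{-k/2}$.

The third is the sampling error. By (1), (5), Lemma 4, and (10), its mean square is at most
$$\frac1m\mathbb E\phi(W)^2|X|^2\le\frac{s^q}{m\gamma_q^2}\mathbb EW^q|X|^2\le Cq^2\,\frac dm\,(1+\eta)^qe^{q/2}\le Cq^2e^{-\eta\ell}.$$

Hence $\mathbb E|R|=o(\ell^{-1/2})$. By Markov's inequality, $\mathbb E_\theta|R|=o(\ell^{-1/2})$ with high probability.

Next apply Lemma 4 to the pair $(X',x_i/\sqrt d)$. With high probability, for all $i$,
$$\mathbb E_\theta|\phi(\langle\theta,x_i\rangle)|\le\gamma_q^{-1}\Big(\mathbb E_\theta\langle\theta,x_i\rangle^q\ \mathbb E_\theta\langle\theta,x_i\rangle^{q-2}\Big)^{1/2}=\frac{1+o(1)}{\sqrt q}.$$
Neither event depends on $g$. The triangle inequality and (8) give
$$\frac{Qg}{\sqrt d}=\mathbb E_\theta g(\theta)\le\frac{1+o(1)}{\sqrt q}P_mg+\operatorname{Lip}(g)\,\mathbb E_\theta|R|\le\frac{1+o(1)}{\sqrt q}P_mg.$$
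Since $\eta$ is arbitrary, the proposition follows. ∎

### 4.3 Proof of Theorem 2

By (2), $F(\mathcal E;Q)\to\sqrt{2\pi e}$ for every sequence of isotropic log-concave $Q$. By (6), with high probability $|x_i|=(1+o(1))\sqrt d$ for all $i$. Lemma 3 with $\eta=1/\ell$ and Proposition 2 give
$$F(\hat K_m;Q)\le(1+o(1))\sqrt{d/(2\ell)}\,F(\hat K_m;P_m)\le(1+o(1))\sqrt{2\pi e}.$$
This proves both upper bounds. Now apply the same display with $Q$ standard Gaussian. The optimal star body for this $Q$ is $\mathcal E$, so the left side is at least $(1-o(1))\sqrt{2\pi e}$. This proves the lower bound on the training loss. ∎

## 5 The Learned Regularizer on Fresh Data

Theorem 2 leaves open whether $\hat K_m$ improves on $\mathcal E$ when the optimal regularizer is far from ellipsoidal. It does not.

**Theorem 3.** *In the setting of Theorem 2, suppose also that $\ell/\log\log d\to\infty$. With high probability,*
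$$\int\Big|\|x\|_{\hat K_m}-\|x\|_{\mathcal E}\Big|\,\mathrm dQ(x)=o\big(F(\mathcal E;P)\big).$$

The extra assumption holds, for example, when $m\ge d^{1.01}$. In Section 5.1 we give a lower bound for the gauge of
$$H=\operatorname{conv}\{\pm x_1,\dots,\pm x_m\}.$$
In Section 5.2 we show that no sample point receives a value appreciably below the average, so that this bound transfers to $\hat K_m$. Section 5.3 completes the proof, and Section 5.4 computes the resulting loss.

### 5.1 The Convex Hull of the Sample

Say that a sequence of even real random variables $W$ has *Gaussian tails* if, for each fixed $0<z<1$,
$$\mathbb P\big(W>z\sqrt{2\ell}\big)=e^{-(z^2+o(1))\ell}.$$
The estimates in the next lemma are uniform over families that satisfy its hypotheses uniformly.

**Lemma 5.** *Let $\ell\to\infty$, and let $W$ be even.*

*(a) If $\gamma_q/2\le\mathbb EW^q\le2\gamma_q$ for all even $q\le4\ell$, then $W$ has Gaussian tails.*

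*(b) If $W$ is log-concave and has Gaussian tails, then for each fixed $\varepsilon>0$, eventually*
$$\mathbb E\big(|W|-(1+\varepsilon)\sqrt{2\ell}\big)_+^2\le e^{-(1+\varepsilon)\ell}.$$

*Proof.* (a) For the upper bound, use Markov's inequality and (10), with $q$ an even integer nearest to $2z^2\ell$.

For the lower bound, fix $0<\eta<1/10$. Let $q$ be the least even integer with $(1-\eta)\sqrt q\ge z\sqrt{2\ell}$, and let $k$ be the largest even integer at most $\eta q$. Comparison with the moments of orders $q+k$ and $q-k$ gives
$$\mathbb EW^q\mathbf 1_{\{|W|>(1+\eta)\sqrt q\}}\le2\gamma_q(1+\eta)^{-k/2},\qquad\mathbb EW^q\mathbf 1_{\{|W|\le(1-\eta)\sqrt q\}}\le2\gamma_q(1-\eta)^{k/2}.$$
The remaining range eventually contributes at least $\gamma_q/4$ to $\mathbb EW^q$. By (10), its probability is at least $\frac14e^{-q/2-\eta q}$. Let $\eta\to0$.

(b) The function $T(z)=-\ell^{-1}\log\mathbb P(W>z\sqrt{2\ell})$ is convex and tends to $z^2$ on $(0,1)$. Extending a chord with endpoints near $1$ shows that
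$$T(z)\ge1-o(1)+(2-o(1))(z-1)\qquad\text{for all }z\ge1.$$
The expectation in question equals $8\ell\int_{1+\varepsilon}^\infty(z-1-\varepsilon)e^{-\ell T(z)}\,\mathrm dz$, which is at most $e^{-(1+2\varepsilon-o(1))\ell}$. ∎

Write $\mathsf X\lambda=\sum_i\lambda_ix_i$, so that $\|y\|_H=\min\{|\lambda|_1:\mathsf X\lambda=y\}$. We use the restricted isometry theorem of [1]. For $k\le d$, outside an event of probability at most $Ce^{-c\sqrt k}+2\mathbb P(\max_i||x_i|^2/d-1|\ge1/4)$, every $k$-sparse $\lambda$ satisfies
$$\Big|\frac{|\mathsf X\lambda|^2}{d}-|\lambda|^2\Big|\le\Big(C\sqrt{\frac kd}\,\log\frac{em\sqrt d}{k^{3/2}}+\frac14\Big)|\lambda|^2.$$
For $k=\lfloor cd/\ell^2\rfloor$, the factor on the right is at most $1/2$, and under (A) the exceptional probability tends to zero.

Split an arbitrary $\lambda$ into blocks of $k$ coordinates in order of decreasing magnitude. The Euclidean norms of all blocks after the first sum to at most $|\lambda|_1/\sqrt k$. Thus, with high probability, every $\lambda\in\mathbb R^m$ satisfies
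$$|\mathsf X\lambda|\le C\sqrt d\,|\lambda|+C\ell|\lambda|_1,\qquad\sqrt d\,|\lambda|\le C|\mathsf X\lambda|+C\ell|\lambda|_1.\tag{13}$$

From here on, expectations are conditional on the sample unless stated otherwise.

**Lemma 6.** *Suppose that (13) holds. Let $y,w$ be random vectors with $y$ log-concave, and let $\tau,\beta\ge0$. If $\mathbb E(|\langle w,x_i\rangle|-\tau)_+^2\le\beta^2e^{-\ell}$ for all $i$, then*
$$\mathbb E\langle w,y\rangle\le\tau\,\mathbb E\|y\|_H+C\beta\big(\mathbb E|y|+\ell\,\mathbb E\|y\|_H\big).$$

*Proof.* Put $\xi_i=(|\langle w,x_i\rangle|-\tau)_+$, so that $\mathbb E|\xi|^2\le\beta^2d$. Write $y=\mathsf X\lambda$ with $|\lambda|_1=\|y\|_H$. By (13),
$$\langle w,y\rangle\le\tau|\lambda|_1+|\lambda||\xi|\le\tau\|y\|_H+Cd^{-1/2}(|y|+\ell\|y\|_H)|\xi|.$$
Take expectations, and use Cauchy–Schwarz and (1). ∎

Let $X'\sim Q$. By Lemmas 4 and 5(a), with high probability all the variables $\langle X',x_i\rangle/\sqrt d$ have Gaussian tails. By Lemma 5(b), we may apply Lemma 6 with $y=X'$, $w=X'/\sqrt d$, $\tau=(1+\varepsilon)\sqrt{2\ell}$, and $\beta=e^{-\varepsilon\ell/2}$. This gives $\sqrt d\le(\tau+o(1))F(H;Q)+o(\sqrt d)$. Since $\varepsilon$ is arbitrary,
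$$F(H;Q)\ge(1-o(1))\sqrt{d/(2\ell)}.\tag{14}$$

### 5.2 Values at the Sample Points

Let $f$ minimize $\Phi(\cdot;P_m)$. By Lemma 1, the numbers $f(x_i)$ have average $d$.

**Proposition 3.** *Under the assumptions of Theorem 3, with high probability*
$$t_*:=\min_if(x_i)\ge(1-o(1))d.$$

A small value of $f(x_i)$ would force $p_f$ to have a heavy tail in the direction of $x_i$. But $p_f$ is close to the density fitted without $x_i$, and for that density $x_i$ is an independent direction.

*Proof.* Let $P_m^i=\frac1m\sum_{j\ne i}\delta_{x_j}$, and let $f_i$ minimize $\Phi(\cdot;P_m^i)$. Let $Y\sim p_f$ and $Y_i\sim p_{f_i}$ have covariances $S$ and $S_i$. Define
$$A=(S+I/d)^{-1},\quad A_i=(S_i+I/d)^{-1},\quad a^2=\operatorname{tr}A,\quad v_i^2=\operatorname{tr}(A_iS_iA_i).$$
For each $i$, the events in Steps 1–3 fail with probability $O(m^{-3})$. We work on their intersection over all $i$, together with (13).

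**Step 1: the spectrum of $S_i$.** Apply (8) and (9) to the sample without $x_i$. On an event independent of $x_i$, we obtain
$$\operatorname{Lip}(f_i)\le Cd,\qquad\Big(\int e^{-f_i}\Big)^{1/d}\le d\operatorname{vol}\{f_i\le1\}^{1/d}\le C\sqrt{\ell/d}.$$
Let $s_1,\dots,s_d$ be the eigenvalues of $dS_i$. By (3), $(\prod_js_j)^{1/d}\le C\ell$.

Integration by parts gives $\mathbb E\nabla f_i(Y_i)Y_i^{\mathsf T}=I$, and hence the Cramér–Rao bound $S_i^{-1}\preceq\mathbb E\nabla f_i(Y_i)\nabla f_i(Y_i)^{\mathsf T}$. Thus $\sum_js_j^{-1}\le Cd$. By the arithmetic–geometric mean inequality,
$$v_i^2=d\sum_j\frac{s_j}{(1+s_j)^2}\ge d\sum_js_j^{-1}e^{-2/s_j}\ge\frac{cd^2}{\ell}.\tag{15}$$
We also have $A_iS_iA_i\preceq A_i\preceq dI$, so $v_i^2\le\operatorname{tr}A_i$.

**Step 2: the direction of $x_i$.** Condition on the other sample points. The vector $\theta=S_i^{1/2}A_ix_i/v_i$ is even and log-concave, with mean square length one. By (15), its covariance has operator norm at most $C\ell/d$. Apply Lemma 4 with $X=S_i^{-1/2}Y_i$, and then Lemma 5(a). With probability at least $1-m^{-3}$ over $x_i$, the variable $\langle Y_i,A_ix_i\rangle/v_i$ has Gaussian tails.

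Since $\|A_i\|_{\rm HS}\le d^{3/2}$, (6) and (15) also give, with the same probability,
$$\langle x_i,A_ix_i\rangle=(1+o(1))\operatorname{tr}A_i.\tag{16}$$

**Step 3: stability of the fit.** Put $t=C_2d\log m$, and let $f_i'$ be the gauge of the convex hull of $\{f_i\le1\}$ and $\pm x_i/t$. Adding a point to a polytope adds a pyramid over each facet visible from that point. Comparing each such pyramid with the cone from the origin over the same facet gives
$$\frac{\operatorname{vol}\{f_i'\le1\}}{\operatorname{vol}\{f_i\le1\}}\le1+\mathbb E\Big(\frac{|\langle\nabla f_i(Y_i),x_i\rangle|}{t}-1\Big)_+.$$
By (1) with exponent $k=4\log m$, the mean of the last term over $x_i$ is at most $(Ckd/t)^k$. This is at most $m^{-4}$ if $C_2$ is large. So the term is at most $1/m$ with probability at least $1-m^{-3}$.

We have $\Phi(f;P_m^i)\le\Phi(f;P_m)\le\Phi(f_i';P_m)$, as well as $f_i'\le f_i$ and $f_i'(x_i)\le t$. Therefore (7) gives
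$$D_{\rm KL}(p_{f_i}\,\|\,p_f)\le\Phi(f_i';P_m)-\Phi(f_i;P_m^i)\le\frac{t+1}m\le e^{-(1-o(1))\ell}.\tag{17}$$
The last inequality is the only use of the assumption $\ell/\log\log d\to\infty$.

**Step 4: a common lower bound.** Squared Hellinger distance is bounded by relative entropy. Hence, for every Borel set $E$,
$$\Big|\sqrt{\mathbb P(Y\in E)}-\sqrt{\mathbb P(Y_i\in E)}\Big|^2\le e^{-(1-o(1))\ell}.$$
It follows that $W_i=\langle Y,A_ix_i\rangle/v_i$ also has Gaussian tails.

Put $b_i=\langle x_i,A_ix_i\rangle/v_i$. For $s\ge0$, the triangle inequality gives $p_f(y+sx_i)\ge e^{-sf(x_i)}p_f(y)$. Consequently, for all real $u$,
$$\mathbb P(W_i>u+sb_i)\ge e^{-sf(x_i)}\,\mathbb P(W_i>u).$$
Take $u=z_1\sqrt{2\ell}$ and $u+sb_i=z_2\sqrt{2\ell}$, with $0<z_1<z_2<1$. We get $f(x_i)\ge(\frac{z_1+z_2}2-o(1))\sqrt{2\ell}\,b_i$. Letting $z_1,z_2\to1$, and using (16) and $v_i^2\le\operatorname{tr}A_i$, we obtain
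$$f(x_i)\ge(1-o(1))\sqrt{2\ell\operatorname{tr}A_i}.$$

By (17) and Pinsker's inequality, $Y$ and $Y_i$ can be coupled to differ with probability at most $e^{-\ell/3}$. Cauchy–Schwarz and (1) then give, for all $y\in\mathbb R^d$,
$$|\langle(S-S_i)y,y\rangle|\le Ce^{-\ell/6}\langle(S+S_i)y,y\rangle.$$
Thus
$$A_i=A^{1/2}(I+B_i)A^{1/2},\qquad\|B_i\|_{\rm op}\le Ce^{-\ell/6}.\tag{18}$$
In particular $\operatorname{tr}A_i=(1+o(1))a^2$, and so
$$d\ge t_*\ge(1-o(1))\sqrt{2\ell}\,a.\tag{19}$$

**Step 5: the value of $a$.** We apply Lemma 6 with $y=Y$ and $w=AY/a$. By (19),
$$\mathbb E\langle w,Y\rangle=\frac{\operatorname{tr}(AS)}a=\frac{d-a^2/d}a=(1-o(1))\frac da.$$
By (7), $\mathbb E\|Y\|_H\le P_m\|\cdot\|_H\le1$.

To bound $\mathbb E|Y|$, triangulate the boundary of $\{f\le1\}$ using its vertices, which are among the points $\pm x_i/f(x_i)$. Conditionally on lying in the cone over one simplex, $Y$ is a combination of its $d$ vertices with independent standard exponential coefficients. Thus $Y=\mathsf X\lambda$ with $\mathbb E|\lambda|_1\le d/t_*$ and $\mathbb E|\lambda|\le\sqrt{2d}/t_*$. By (13) and (19), $\mathbb E|Y|\le C\ell d/a$.

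It remains to check the tail hypothesis. Write
$$\langle w,x_i\rangle=(v_i/a)W_i+U_i,\qquad U_i=\langle Y,(A-A_i)x_i\rangle/a.$$
Here $v_i/a\le1+o(1)$. Since $S\preceq A^{-1}$, (16) and (18) give
$$\mathbb EU_i^2\le\|B_i\|_{\rm op}^2\langle x_i,Ax_i\rangle/a^2\le Ce^{-\ell/3}.$$
By (1), eventually $\mathbb E(|U_i|-1)_+^2\le\mathbb EU_i^{14}\le e^{-2\ell}$. Together with Lemma 5(b) for $W_i$, this verifies the hypothesis of Lemma 6 with $\tau=(1+2\varepsilon)\sqrt{2\ell}$ and $\beta=Ce^{-\varepsilon\ell/2}$, for any fixed $0<\varepsilon<1$.

Since $a\le d$ and $\beta\ell\to0$, Lemma 6 yields
$$(1-o(1))\,d/a\le(1+2\varepsilon)\sqrt{2\ell}+o(d/a).$$
As $\varepsilon$ is arbitrary, $\sqrt{2\ell}\,a\ge(1-o(1))d$. Now (19) proves the proposition. ∎

### 5.3 Proof of Theorem 3

By Lemma 1, $\{f\le1\}\subseteq H/t_*$, so $f\ge t_*\|\cdot\|_H$. The gauge of $\hat K_m$ is a multiple of $f$. Proposition 3 and (14) therefore give
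$$\frac{F(\hat K_m;Q)}{F(\hat K_m;P_m)}=\frac{Qf}d\ge(1-o(1))\sqrt{\frac d{2\ell}}.$$
Together with Theorem 2, this shows that $F(\hat K_m;Q)=\sqrt{2\pi e}+o(1)=F(\mathcal E;Q)+o(1)$.

Both gauges have Lipschitz constant at most $C\sqrt{\ell/d}$, by (8) and (9). By (2), their variances under $Q$ tend to zero. Hence their difference tends to zero in $L^1(Q)$. ∎

### 5.4 The Cost of Overfitting and Examples

**Corollary 1.** *Under the assumptions of Theorem 3, with high probability*
$$\frac{F(\hat K_m;P)}{F(K_*;P)}=(1+o(1))\exp\Big(\frac1dD_{\rm KL}\big(P\,\|\,\mathcal N(0,\Sigma)\big)\Big).$$

*Proof.* Let $h$ be the differential entropy of $P$. In isotropic position, the exponential above equals $\sqrt{2\pi e}\,e^{-h/d}$. It suffices to show that $F(K_*;P)=(1+o(1))e^{h/d}$.

Put $s=F(K_*;P)/d$. Entropy is at most the cross-entropy with the density $e^{-\|x\|_{K_*}/s}/(s^dd!)$, so $h\le d+d\log s+\log d!$. Stirling's formula gives the lower bound.

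For the upper bound, let $K$ be the closure of $\{-\log p\le h+d^{2/3}\}$. This is a symmetric convex body of volume at most $e^{h+d^{2/3}}$. Log-concave densities satisfy $\operatorname{Var}_P(\log p)\le d$ [10], so $P(K^c)\le d^{-1/3}$. By Cauchy–Schwarz and (1), $F(K;P)\le1+Cd^{-1/6}F(K;P)$. Thus
$$F(K_*;P)\le\operatorname{vol}(K)^{1/d}F(K;P)\le(1+o(1))e^{h/d}.\qquad∎$$

In this range of sample sizes, overfitting is therefore benign exactly when the relative entropy is $o(d)$. Otherwise it is tempered, by Theorem 1.

**Example 1** (Product sources). The corollary gives the following limits. They are unchanged by invertible linear maps of the data.

| Coordinates of $P$ | Optimal regularizer | Limit of $F(\hat K_m;P)/F(K_*;P)$ |
|---|---|---|
| Gaussian | $\ell_2$ norm | $1$ |
| Laplace | $\ell_1$ norm | $\sqrt{\pi/e}\approx1.075$ |
| Uniform | $\ell_\infty$ norm | $\sqrt{\pi e/6}\approx1.193$ |

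For the Laplace source, the optimal body has only $2d$ vertices and belongs to the class being searched. Even with $m=d^{100}$ samples, the learned regularizer behaves on fresh data like the $\ell_2$ norm.

## 6 Conclusion and Discussion

For even log-concave sources, convexity alone is enough for the empirical optimal regularizer to generalize within a constant factor from linearly many samples. Over a wide range of sample sizes, what it learns about fresh data is the covariance of the source. Several questions remain.

**Larger samples.** Theorem 1 holds for all $m\ge Cd$, while the exact asymptotics are proved only for $\log m\le d^{c_0}$. We do not know whether they persist whenever $\log m=o(d)$. If they do, this estimator needs exponentially many samples to improve on Tikhonov regularization by a fixed factor.

**Proportional samples.** When $m/d$ tends to a large constant, Theorem 1 bounds the loss ratio but does not give its limit. We also expect that the condition $\ell/\log\log d\to\infty$ in Theorem 3 can be dropped.

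**Other sources.** Log-concavity enters Lemma 2 because it survives conditioning on convex sets. Sparse and low-rank sources are not log-concave, and it remains to determine how much the unconstrained minimizer loses on them.
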